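\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{\|#1\|_{\textup{tr}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Bi-Trace and Tri-Trace\\ Formulations of Schatten Quasi-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schatten quasi-norms become tractable penalties for rank minimization when they are expressed through small factor matrices. Shang, Liu and Cheng gave two such expressions: the least product of trace norms over all factorizations of a matrix into two or three factors is its Schatten-$1/2$ or Schatten-$1/3$ quasi-norm. Their proof is a long computation for two factors, and the standard shorter one rests on Horn's majorization inequality. We give a self-contained proof that treats any number of factors at once. One Gram--Schmidt orthogonalization per factor turns each singular value into a product of diagonal entries, and the scalar H\"older inequality finishes the argument. The same method recovers the known extension to arbitrary Schatten exponents.
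\end{abstract}

\section{Introduction}
In rank minimization, the rank of a matrix is commonly replaced by its trace norm~\cite{recht} or, for a closer fit, by a Schatten-$p$ quasi-norm with $0<p<1$. Evaluating either penalty directly requires the singular value decomposition (SVD) of a large matrix. For the trace norm, this cost can be avoided by penalizing the Frobenius norms of two thin factors~\cite{srebro}. Shang, Liu and Cheng~\cite{source} penalized the trace norms of the factors instead. Their main result (Theorems 1 and 2 in~\cite{source}; see also~\cite{aaai}) identifies the resulting bi-trace and tri-trace norms with the Schatten-$1/2$ and Schatten-$1/3$ quasi-norms.

The difficulty is to show that no factorization does better than the one read off from the SVD. For two factors, \cite{source} does so by relating three SVDs to one another; for three factors, the proof is omitted there. That computation was extended to general exponents in~\cite{unified}. Xu, Lin and Zha~\cite{xu} obtained the general result much more quickly by citing an inequality of Horn~\cite{horn,hj}, whose proof uses determinants and majorization. Theirs is the simplest earlier proof that we know, and the recent account of the Frobenius-norm version in~\cite{kamber} also goes through majorization. Related variational results have been derived from an inequality for concave functions of singular values~\cite{giampouras} and from the Kempf--Ness theorem~\cite{lindsey}. This raises a question: can the theorem be reduced directly to an inequality between numbers?

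In this paper we give such a reduction. Given $X=A_1\cdots A_k$, we pass the right singular vectors of $X$ through the factors and orthonormalize after each one. This produces triangular matrices $T_j$ with positive diagonals such that
\[
\sigma_i(X)=(T_1)_{ii}\cdots(T_k)_{ii}
\qquad\text{and}\qquad
\Tr(T_j)\le\tn{A_j},
\]
after which only H\"older's inequality for numbers is needed. Triangularizing the factors of a product by successive QR decompositions is a standard device of numerical linear algebra, used there to compute singular values of products~\cite{demoor,stewart}. Neither this device nor the theorems below are new. Our contribution is the proof that joins them, which we have not seen elsewhere.

\section{Notations and Background}
All matrices are real. The skinny SVD of a matrix $X\in\R^{m\times n}$ of rank $r$ is written $X=L\Sigma R^T$, where $L$ and $R$ each have $r$ orthonormal columns and $\Sigma=\diag(\sigma_1,\ldots,\sigma_r)$ has positive diagonal. For $0<p<\infty$, put
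\[
\|X\|_{S_p}=\Big(\sum_{i=1}^r\sigma_i^p\Big)^{1/p},
\qquad \tn{X}=\|X\|_{S_1}.
\]
A quasi-norm is a nonnegative, absolutely homogeneous function that vanishes only at $0$ and satisfies $\|X+Y\|\le\alpha(\|X\|+\|Y\|)$ for some constant $\alpha$. The trace norm $\tn{\cdot}$ is a norm, so it has $\alpha=1$.

We use two further textbook facts. The first is Gram--Schmidt orthogonalization, or the \emph{thin QR decomposition}~\cite[Section 5.2]{gvl}: a matrix with $r$ linearly independent columns can be written in exactly one way as $QT$, where $Q$ has $r$ orthonormal columns and $T\in\R^{r\times r}$ is upper triangular with positive diagonal. The second is the scalar H\"older inequality: if $x_{ji}\ge0$ and the weights $w_j>0$ sum to $1$, then
\begin{equation}\label{holder}
\sum_{i}\prod_{j}x_{ji}^{w_j}\le\prod_{j}\Big(\sum_{i}x_{ji}\Big)^{w_j}.
\end{equation}

\section{Factored Forms of Schatten Quasi-Norms}
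This section states the results, and the Supplementary Materials below prove them in full. Throughout, $X\in\R^{m\times n}$ is arbitrary and $d$ is any positive integer with $d\ge\rank(X)$.

\subsection{Bi-Trace Quasi-Norm}
\begin{definition}[\cite{source,aaai}]
With $U\in\R^{m\times d}$ and $V\in\R^{n\times d}$, set
\[
\|X\|_{\textup{Bi-tr}}:=\min_{X=UV^T}\tn{U}\tn{V}.
\]
\end{definition}

\begin{theorem}[\cite{source,aaai}]\label{thm1}
This minimum is attained and equals $\|X\|_{S_{1/2}}$, whatever the choice of $d$. The resulting function on $\R^{m\times n}$ is a quasi-norm, with $\alpha=2$.
\end{theorem}

The algorithms in~\cite{source} use a sum of trace norms rather than a product. Our proof covers these forms too.

\begin{property}\label{pro1}
Over the same factorizations,
\[
\|X\|_{\textup{Bi-tr}}
=\min_{X=UV^T}\Big(\frac{\tn U+\tn V}{2}\Big)^2
=\min_{X=UV^T}\frac{\tn U^2+\tn V^2}{2}.
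\]
\end{property}

\subsection{Tri-Trace Quasi-Norm}
\begin{definition}[\cite{source}]
With $U\in\R^{m\times d}$, $V\in\R^{d\times d}$ and $W\in\R^{n\times d}$, set
\[
\|X\|_{\textup{Tri-tr}}:=\min_{X=UVW^T}\tn U\tn V\tn W.
\]
\end{definition}

\begin{theorem}[\cite{source}]\label{thm2}
This minimum is attained and equals $\|X\|_{S_{1/3}}$, whatever the choice of $d$. The resulting function on $\R^{m\times n}$ is a quasi-norm, with $\alpha=4$.
\end{theorem}

\begin{property}\label{pro2}
Over the same factorizations,
\[
\|X\|_{\textup{Tri-tr}}
=\min_{X=UVW^T}\Big(\frac{\tn U+\tn V+\tn W}{3}\Big)^3
=\min_{X=UVW^T}\frac{\tn U^3+\tn V^3+\tn W^3}{3}.
\]
\end{property}

The dimension-free values of $\alpha$ are not stated in~\cite{source}. They are classical for Schatten quasi-norms~\cite{mccarthy}, and here they come out of the same argument.

\subsection{General Exponents}
The method is not tied to the trace norm. A short addition gives the general result.

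\begin{theorem}[\cite{unified,xu}]\label{thm3}
Let $k\ge2$, and let $p,p_1,\ldots,p_k\in(0,\infty)$ satisfy $1/p=\sum_j1/p_j$. For any prescribed inner dimensions that are all at least $\rank(X)$,
\[
\|X\|_{S_p}=\min_{X=A_1\cdots A_k}\ \prod_{j=1}^k\|A_j\|_{S_{p_j}}.
\]
\end{theorem}

\section{Comparison with Existing Proofs}
The proof of Theorem~\ref{thm1} in~\cite{source} introduces four orthogonal matrices to link the SVDs of $U$, $V$ and $X$. It then combines a lemma on square roots of diagonal entries with a chain of entrywise estimates. The proof in~\cite{xu} applies \eqref{holder} to the right-hand side of
\begin{equation}\label{horn}
\sum_i\sigma_i^p(AB)\le\sum_i\sigma_i^p(A)\,\sigma_i^p(B),
\end{equation}
where singular values are in decreasing order, and reaches more factors by induction.

Inequality \eqref{horn} carries the whole difficulty. Its textbook proof~\cite[Section 3.3]{hj} has three stages. First, interlacing bounds the determinants of compressions of a matrix. Second, for each $\ell$, the factors are compressed along the top $\ell$ singular vectors of $AB$, which gives $\prod_{i\le\ell}\sigma_i(AB)\le\prod_{i\le\ell}\sigma_i(A)\sigma_i(B)$. Third, a majorization theorem converts these inequalities for products into one for sums of powers.

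We keep the idea of compressing the factors along singular vectors of their product. By making the compressions triangular, we get an \emph{identity for each singular value} in place of an inequality for each partial product. Interlacing, determinants and majorization all drop out, and the singular values need not even be ordered. The only matrix inequality left in the lower bound is the one-line Lemma~\ref{lem1}.

\section{Conclusions}
We proved the bi-trace and tri-trace theorems of~\cite{source}, including the quasi-norm assertions and the sum forms, from the SVD, Gram--Schmidt orthogonalization and scalar inequalities. One argument covers every number of factors, including rectangular and rank-deficient ones, and it extends to all positive Schatten exponents.

\bigskip
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}
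Fix an integer $k\ge2$ and write $s(X)=\sum_i\sigma_i^{1/k}$, so that $\|X\|_{S_{1/k}}=s(X)^k$. The two theorems are the cases $k=2$ and $k=3$. We begin with a standard bound on the trace, and then prove the key lemma.

\begin{lemma}\label{lem1}
If $P$ and $Q$ each have $r$ orthonormal columns, then $\Tr(P^TAQ)\le\tn A$ for every matrix $A$ of compatible size.
\end{lemma}

\begin{proof}
Let $A=\sum_l\tau_lu_lv_l^T$ be an SVD. The vectors $P^Tu_l$ and $Q^Tv_l$ have length at most $1$, so $\Tr(P^TAQ)=\sum_l\tau_l\langle P^Tu_l,Q^Tv_l\rangle\le\sum_l\tau_l$.
\end{proof}

\begin{lemma}\label{lem2}
If $X=A_1\cdots A_k$, with factors of any compatible sizes, then $s(X)^k\le\prod_j\tn{A_j}$.
\end{lemma}

\begin{proof}
We may assume that $X=L\Sigma R^T$ has rank $r\ge1$. Put $Q_k=R$ and, for $j=k,\ldots,1$, take the thin QR decomposition
\[
A_jQ_j=Q_{j-1}T_j.
\]
Each step is possible: the earlier steps give $L\Sigma=XR=A_1\cdots A_{j-1}(A_jQ_j)T_{j+1}\cdots T_k$, and this matrix has rank $r$, so the $r$ columns of $A_jQ_j$ are independent.

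After the last step, $L\Sigma=Q_0(T_1\cdots T_k)$. Both sides are thin QR decompositions, so uniqueness gives $\Sigma=T_1\cdots T_k$. Diagonal entries multiply in a product of upper triangular matrices, and hence
\begin{equation}\label{key}
\sigma_i=\prod_{j=1}^k(T_j)_{ii},
\qquad\text{where }T_j=Q_{j-1}^TA_jQ_j\text{ and }(T_j)_{ii}>0.
\end{equation}
By \eqref{holder} and Lemma~\ref{lem1},
\[
s(X)=\sum_i\prod_j(T_j)_{ii}^{1/k}
\le\prod_j(\Tr T_j)^{1/k}
\le\prod_j\tn{A_j}^{1/k}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorems \ref{thm1} and \ref{thm2} and Properties \ref{pro1} and \ref{pro2}:}
\begin{proof}
\textbf{(I)} \emph{The minima.} For any factorization $X=A_1\cdots A_k$, Lemma~\ref{lem2} and the inequalities between the geometric, arithmetic and power means give
\[
\|X\|_{S_{1/k}}\le\prod_j\tn{A_j}
\le\Big(\frac1k\sum_j\tn{A_j}\Big)^k
\le\frac1k\sum_j\tn{A_j}^k.
\]
Equality holds throughout for
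\begin{equation}\label{bal}
X=(L\Sigma^{1/k})\,
\underbrace{\Sigma^{1/k}\cdots\Sigma^{1/k}}_{k-2\text{ factors}}\,
(\Sigma^{1/k}R^T),
\end{equation}
because each of these $k$ factors has trace norm $s(X)$. Padding with zero rows and columns raises the inner dimensions from $r$ to $d$ without changing the product or the norms. For $X=0$, take all factors to be zero. Since transposition preserves the trace norm, all the stated formulas follow.

\textbf{(II)} \emph{The quasi-norm axioms.} The function $s(X)^k$ is nonnegative, is absolutely homogeneous, and vanishes only at $X=0$. Factor $X=A_1\cdots A_k$ and $Y=B_1\cdots B_k$ as in \eqref{bal}. Then
\[
X+Y=
\begin{bmatrix}A_1&B_1\end{bmatrix}
\Bigg(\prod_{j=2}^{k-1}\begin{bmatrix}A_j&0\\0&B_j\end{bmatrix}\Bigg)
\begin{bmatrix}A_k\\B_k\end{bmatrix}.
\]
The $j$-th factor is the sum of zero-padded copies of $A_j$ and $B_j$, so its trace norm is at most $s(X)+s(Y)$. Lemma~\ref{lem2} and the convexity of $t^k$ on $[0,\infty)$ now give
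\[
s(X+Y)^k\le\big(s(X)+s(Y)\big)^k\le2^{k-1}\big(s(X)^k+s(Y)^k\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm3}}
This section is not needed for Theorems~\ref{thm1} and~\ref{thm2}. We reuse \eqref{key}, and replace Lemma~\ref{lem1} by its standard analogue for higher powers.

\begin{lemma}\label{lem3}
For $P$, $Q$ and $A$ as in Lemma~\ref{lem1} and $q\ge1$, we have $\sum_i|(P^TAQ)_{ii}|^q\le\|A\|_{S_q}^q$.
\end{lemma}

\begin{proof}
With the SVD of $A$ as before, put $c_{il}=|(P^Tu_l)_i\,(Q^Tv_l)_i|$. The Cauchy--Schwarz and Bessel inequalities give $\sum_ic_{il}\le1$ and $\sum_lc_{il}\le1$. Since $t^q$ is convex on $[0,\infty)$ and vanishes at $0$,
\[
|(P^TAQ)_{ii}|^q\le\Big(\sum_lc_{il}\tau_l\Big)^q\le\sum_lc_{il}\tau_l^q.
\]
Summing over $i$ proves the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{thm3}:}
\begin{proof}
The case $X=0$ is trivial, so let $X=A_1\cdots A_k\ne0$. If every $p_j\ge1$, then \eqref{key}, inequality \eqref{holder} with $w_j=p/p_j$, and Lemma~\ref{lem3} give
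\[
\|X\|_{S_p}^p=\sum_i\prod_j(T_j)_{ii}^{p}
\le\prod_j\Big(\sum_i(T_j)_{ii}^{p_j}\Big)^{p/p_j}
\le\prod_j\|A_j\|_{S_{p_j}}^p.
\]
In general, choose an integer $N\ge2$ with $Np_j\ge1$ for all $j$. Split each $A_j$ into $N$ factors as in \eqref{bal}. Each of them has Schatten-$Np_j$ norm $\|A_j\|_{S_{p_j}}^{1/N}$. The reciprocals of the $Nk$ new exponents still sum to $1/p$, so the case just proved gives $\|X\|_{S_p}\le\prod_j\|A_j\|_{S_{p_j}}$.

For equality, replace $\Sigma^{1/k}$ by $\Sigma^{p/p_j}$ in the $j$-th factor of \eqref{bal}, and pad with zeros. The product is still $X$. The $j$-th factor has Schatten-$p_j$ value $\|X\|_{S_p}^{p/p_j}$, and these values multiply to $\|X\|_{S_p}$.
\end{proof}

\end{document}
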